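\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bl}{\underline{b}}
\newcommand{\bu}{\overline{b}}

\title{\bf Identification and Minimax Estimation of Label Recoverability in Binomial Logistic Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
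This paper determines when, and how accurately, the recoverability of the latent labels in a binomial logistic mixture can be learned from unlabeled data when the number of components is unknown and unbounded. Recoverability is the conditional mutual information between the label and the response, and it appears to require an estimate of the mixing distribution. We show that under the logistic link it can be obtained from observable moments instead. Suppose that the slope of one continuous covariate takes at most $S$ nonzero values, while the other coefficients may take any number of values. Then recoverability is identified if and only if each response has at least $2S$ trials. In that case one formula gives the minimax rate for every log-concave covariate density, up to constants for a common slope and up to a factor $1+o(1)$ in the exponent in general. For a common slope $b$, the rate is $n^{-1/2}$ under sufficiently heavy exponential tails, $\exp(-|b|\sigma\sqrt{2\log n})/\log n$ for a Gaussian covariate with variance $\sigma^2$, and $(\log n)^{-2}$ for a bounded covariate. Bounded random intercepts give a polynomial rate whose exponent is determined by a harmonic measure. The posterior-entropy diagnostic, evaluated at the nonparametric maximum likelihood estimator, attains all these exponents without order selection.
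\end{abstract}

\section{Introduction}

Mixtures of logistic regressions are often fitted in order to assign units to latent groups, and the quality of the assignment is commonly summarized by the entropy of the fitted posterior labels \citep{bcg}. \citet{hs} showed that strong evidence for a binomial logistic mixture can coexist with almost uninformative labels. They isolated the population quantity that decides whether the labels are useful. It is the \emph{recoverability} $R_m^*=I(Z;Y|X)$, the information that a response $Y$ with $m$ trials carries about its label $Z$ given covariates $X$. Their analysis concerns two components, and they offer the plug-in value of $R_m^*$ only as a screening device. An analyst usually knows neither the labels nor their number. The question left open is whether the data can then reveal how recoverable the labels are.

Earlier work suggests a negative answer. Recoverability involves the mean binary entropy of the latent success probability. Without covariates, $m$ trials determine only $m$ moments of that probability \citep{teicher}, so the entropy can be approximated but is not identified. This is the situation in uncertainty decomposition from repeated labels \citep{ahdritz}, and average effects in fixed-effects logit models are similarly only partially identified \citep{ddl}. Covariates restore identifiability in several logistic mixture models \citep{fl,fox,auder}, but recovering the mixing distribution is an ill-posed problem. For example, its distribution function has no regular root-$n$ estimator \citep{escanciano}. \citet{lzb} recently obtained nearly parametric rates for the regression function of a nonparametric logistic mixture, together with an inverse bound for a finitely supported truth. We know of no rate, upper or lower, for estimating $R_m^*$ when the number of components is unrestricted.

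We solve this problem for log-concave designs. The starting point is that the entropy of a logistic probability is a positive average of translates of its own variance. A covariate produces these translates, and two trials make the variance observable. We obtain three results. First, if the slope of one covariate takes at most $S$ values, then $R_m^*$ is identified exactly when $m\ge 2S$. Second, the minimax rate is then an explicit function of the density of that covariate, and it ranges from parametric to logarithmic. Third, for bounded random intercepts the rate is polynomial, and it is $n^{-1/2+o(1)}$ whenever the covariate has full support. We also show that the diagnostic of \citet{hs}, computed with the number of components left free, attains the optimal exponent in each case.

Several tools are borrowed. The passage from a modulus of continuity to a linear estimator follows \citet{dl}, and the likelihood bound follows \citet{zhang}, with an entropy estimate similar to that of \citet{lzb}. Our first lower bound is a rational-function counterpart of moment matching for entropy estimation \citep{wy}. The use of harmonic measure to quantify analytic continuation is classical \citep{ransford,trefethen}, and it has recently given minimax rates for treatment effects beyond the region of overlap \citep{overlap}.

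Section~\ref{sec:model} gives the representation and the identification threshold, and Section~\ref{sec:rates} gives the minimax rates. Section~\ref{sec:inference} treats the entropy diagnostic, and Section~\ref{sec:discussion} states what remains open. All proofs appear in the Supplementary Material.

\section{Label-Free Representation and Identification}
\label{sec:model}

\subsection{Model and notation}

Let $\psi(t)=1/(1+e^{-t})$, let $h$ be the binary entropy, and let $f_B(\cdot;m,p)$ be the binomial mass function. The number of trials $m$ is fixed. Split the covariate as $X=(V,W)\in\R\times\R^{d-1}$, where $W$ may be absent. We identify a label with its coefficient vector $Z=(a,b,\gamma)$, which has distribution $G$ and is independent of $X$. The model is
\[
Y|X,Z\sim\Bin(m,p_Z(X)),\qquad p_Z(X)=\psi(a+bV+\gamma^\top W).
\]
We observe $n$ independent copies of $(X,Y)$ and write $P_G(y|x)=\int f_B(y;m,p_z(x))\,G(dz)$. Two conditions are in force throughout.

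\begin{itemize}
\item[(A1)] $V$ has a log-concave density $f$. The vector $W$ is independent of $V$, and $\E e^{c\|W\|}<\infty$ for some $c>0$.
\item[(A2)] For fixed constants $0<\bl<\bu$ and $M\ge1$, the coefficients satisfy $a\in[-\infty,\infty]$, $\bl\le|b|\le\bu$ and $\|\gamma\|\le M$.
\end{itemize}

Every nondegenerate Gaussian design satisfies (A1) after $V$ is replaced by its residual from the regression on $W$, a change that leaves $b$ unaltered. The values $a=\pm\infty$ represent units that always succeed or always fail. Some condition like $|b|\ge\bl$ is needed, because $b=0$ and $\gamma=0$ give the model without covariates.

Let $\cG_S$ be the set of all $G$ satisfying (A2) under which $b$ takes at most $S$ values. These values are unknown. The class contains every mixture satisfying (A2) with at most $S$ components. It also contains mixtures with arbitrarily many components, and continuous mixtures, because $(a,\gamma)$ may take any number of values.

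\subsection{Recoverability as a transform of observable moments}

The recoverability $R_m^*(G)=I(Z;Y|X)$ lies in $[0,\log(m+1)]$. Expanding the binomial log-likelihood gives
\begin{equation}\label{eq:split}
R_m^*(G)=B(G)-m\Lambda(G),
\end{equation}
where
\[
B(G)=\E_G\Big[\log\binom mY-\log P_G(Y|X)\Big],\qquad \Lambda(G)=\E_G\,h(p_Z(X)).
\]
The term $B$ depends only on the observed distribution. The difficulty lies in $\Lambda$, because $h$ is not a polynomial. For $m\ge2$, let $U=Y(m-Y)/\{m(m-1)\}$, which is conditionally unbiased for $p_Z(X)\{1-p_Z(X)\}$.

\begin{proposition}[Label-free representation]\label{prop:identity}
Let $k(s)=-\log(1-e^{-|s|})$. For every $t$,
\begin{equation}\label{eq:identity}
h(\psi(t))=\int_\R k(s)\,\psi'(t+s)\,ds .
\end{equation}
Suppose that $m\ge2$ and that all components share a slope $b\ne0$. Put $\mu(x)=\E_G[Y/m|X=x]$ and $\nu(x)=\E_G[U|X=x]$. Then $\partial_v\mu=b\nu$ and
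\begin{equation}\label{eq:labelfree}
R_m^*(G)=B(G)-m|b|\int_\R k(bs)\,\E\,\nu(V+s,W)\,ds .
\end{equation}
\end{proposition}

Identity \eqref{eq:identity} is a form of the classical Stieltjes representation of the logarithm. Its use here is that the right side of \eqref{eq:labelfree} involves no labels, weights or number of components. Since $k$ is integrable, no deconvolution is needed. The cost is that $\nu$ must be evaluated at shifted covariate values, which may lie where the sample has few points or none.

\subsection{The number of trials required}

With several slopes, each group of components needs its own kernel in \eqref{eq:labelfree}. Additional trials allow the groups to be separated.

\begin{theorem}[Identification threshold]\label{thm:id}
Assume (A1)--(A2).
\begin{enumerate}
\item If $m\ge2S$, any two members of $\cG_S$ that give the same distribution of $(X,Y)$ have the same recoverability.
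\item If $m<2S$, there are two members of $\cG_S$ that give the same distribution of $(X,Y)$ and have different recoverabilities. Their slopes can be placed in any prescribed open subinterval of $[\bl,\bu]$.
\end{enumerate}
\end{theorem}

The classical condition $m\ge2K-1$ for binomial mixtures counts all $K$ components \citep{teicher}. Theorem~\ref{thm:id} counts only the distinct slopes of one covariate. Thus two trials suffice for a random-intercept model of any order. If the slope may have an arbitrary distribution on an interval, however short, no number of trials suffices.

\section{Minimax Rates for Recoverability}
\label{sec:rates}

For a class $\cG$ of mixing distributions, define
\[
\fM_n(\cG)=\inf_{\widehat R}\,\sup_{G\in\cG}\E_G\big|\widehat R-R_m^*(G)\big|,
\]
where the estimator may use the distribution of $X$. The risk of a bounded estimator is weakly continuous in $G$. Finite mixtures with finite intercepts are weakly dense in every class below, so restricting to them does not change $\fM_n$.

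\subsection{Unrestricted intercepts}

The rate is
\begin{equation}\label{eq:rate}
r_n(b)=n^{-1/2}+\max_{\pm}\ \inf_{v:\,nf(v)>1}\ \frac{e^{\pm bv}}{\log^2\{nf(v)\}},
\end{equation}
where the two signs correspond to the two tails of $V$. It satisfies $r_n(b)=O\{(\log n)^{-2}\}$ for every $f$.

\begin{theorem}[Minimax rate]\label{thm:general}
Assume (A1)--(A2) and $m\ge2S$. For every $\eps>0$ there are $c,C>0$ such that, for all large $n$,
\[
c\,r_n(\bl)\le\fM_n(\cG_S)\le C\,r_n(\bl)^{1-\eps}.
\]
\end{theorem}

For a common slope the order is exact. Let $\cC_b$ be the set of $G\in\cG_1$ with slope $b$ and $G(|a|\le M)\ge1/2$. The last condition ensures that the data contain information about the slope.

\begin{theorem}[Exact order for a common slope]\label{thm:exact}
Assume (A1)--(A2) and $m\ge2$. For every $b$ with $\bl\le|b|\le\bu$,
\[
\fM_n(\cC_b)\asymp r_n(b).
\]
A single estimator, which does not use $b$, attains the upper bound for every such $b$.
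\end{theorem}

Table~\ref{tab:rates} evaluates \eqref{eq:rate}. In the first two rows, the infimum is attained up to a constant at unit distance inside the boundary of $\{nf>1\}$.

\begin{table}[ht]
\centering
\caption{Exact order of the minimax risk in Theorem~\ref{thm:exact}.}
\label{tab:rates}
\medskip
\begin{tabular}{ll}
\toprule
Distribution of $V$ & Order of $r_n(b)$\\
\midrule
Laplace or logistic with scale $\sigma$ & $n^{-\min(1/2,\,|b|\sigma)}$\\
Gaussian with variance $\sigma^2$ & $\exp(-|b|\sigma\sqrt{2\log n})/\log n$\\
Bounded on at least one side & $(\log n)^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Bounded intercepts}

Now suppose that $W$ is absent, and let $\cC_{b,I}$ consist of all mixtures with slope $b$ and intercepts in $I=[a_1,a_2]$, where $-M\le a_1<a_2\le M$. In the variable $z=e^{-bv}$, the success probability is $e^a/(e^a+z)$. Its pole lies in $F=[-e^{a_2},-e^{a_1}]$, and the data lie in the closed support $E\subset[0,\infty]$ of $e^{-bV}$. Let $\omega$ be the continuous function on the Riemann sphere that equals $1$ on $E$, equals $0$ on $F$, and is harmonic elsewhere. Put
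\[
\omega_*=\min_{z\in[0,\infty]}\omega(z)\in(0,1].
\]

\begin{theorem}[Rate for bounded intercepts]\label{thm:bounded}
Under (A1)--(A2) and $m\ge2$, $\fM_n(\cC_{b,I})=n^{-\omega_*/2+o(1)}$.
\end{theorem}

If $V$ has full support, then $\omega_*=1$ and the rate is $n^{-1/2+o(1)}$. If $I$ is symmetric about zero and equals the support of $bV$, then $E=-F$. Symmetry and the maximum principle then give $\omega_*=1/2$, so the rate is $n^{-1/4+o(1)}$.

\subsection{Implications of the rates}

The least favorable mixtures in Theorem~\ref{thm:exact} differ through components that mostly fail, or mostly succeed, throughout the observed range of $V$. Suppose that $b>0$ and that there are about $e^L$ observations per unit length near $v$. The data then determine the response curves up to $v$, and analyticity extends this knowledge by a further distance $(2/b)\log L$. The kernel in \eqref{eq:labelfree} gives weight of order $e^{-bv}/L^2$ to the region beyond. Formula \eqref{eq:rate} chooses the best $v$.

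The sample size, the trial count and the design therefore have separate roles. The trial count decides whether recoverability can be learned at all. The tails of the design decide how quickly additional observations help. In the setting of Theorem~\ref{thm:exact}, the parametric rate holds exactly when $f(v)\ge c\,e^{-2|bv|}$ for some $c>0$. For a Gaussian covariate, a known bound on the intercepts changes a rate slower than every power of $n$ into a nearly parametric one.

\section{Feasibility-Aware Inference without Order Selection}
\label{sec:inference}

Let $\widehat G$ maximize $\ell_n(G)=\sum_i\log P_G(Y_i|X_i)$ over $\cG_S$. A maximizer exists because $\cG_S$ is weakly compact. By Carath\'eodory's theorem it can be chosen with finitely many atoms \citep{lindsay}, and we make such a choice. Write $\widehat\pi_j$ for its weights and $\widehat r_{ij}$ for the fitted posterior probability that observation $i$ belongs to component $j$. Define
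\[
\widehat R_n=-\sum_j\widehat\pi_j\log\widehat\pi_j+\frac1n\sum_{i=1}^n\sum_j\widehat r_{ij}\log\widehat r_{ij}.
\]
This is prior entropy minus average posterior entropy, as in the two-component diagnostic of \citet{hs}. It uses neither the distribution of $X$ nor a penalty.

\begin{theorem}[Optimality of the entropy diagnostic]\label{thm:plugin}
Assume (A1)--(A2) and $m\ge2S$, and let $\eps>0$.
\begin{enumerate}
\item The maximal risk of $\widehat R_n$ over $\cG_S$ is $O\{r_n(\bl)^{1-\eps}\}$.
\item If $S=1$, its maximal risk over $\cC_b$ is $O\{r_{n'}(b)\}$, where $n'=n/(\log n)^{2d+3}$.
\item If $S=1$, $W$ is absent, and the fitted intercepts are restricted to $I$, its maximal risk over $\cC_{b,I}$ is $O(n^{-\omega_*/2+\eps})$.
\end{enumerate}
\end{theorem}

For Gaussian and bounded designs, $r_{n'}(b)\asymp r_n(b)$, so part 2 gives the exact minimax order. The theorem also gives a feasibility rule. Fix a level $R_0$ at which labels are considered useful, and accept the clustering when $\widehat R_n>R_0$. By Markov's inequality, the probability of a wrong decision tends to zero uniformly over all $G\in\cG_S$ with $|R_m^*(G)-R_0|\ge r_n(\bl)^{1-\eps}$. No separation of the components or lower bound on their weights is required.

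\section{Concluding Remarks}
\label{sec:discussion}

The information carried by the labels of a binomial logistic mixture can be estimated without determining how many labels there are. It is identified exactly when there are at least two trials per distinct slope, and its minimax rate is governed by \eqref{eq:rate}. The guarantees concern this population quantity. They do not assert that individual fitted responsibilities are calibrated.

Three questions remain. For the full class $\cG_S$ we have determined the risk only as $r_n(\bl)^{1+o(1)}$, and for bounded intercepts only up to a factor $n^{o(1)}$. The proofs use log-concavity, and we do not know the corresponding formula for an arbitrary design. Finally, a limit distribution in the parametric regime would give confidence intervals for recoverability that are free of order selection.

\begin{thebibliography}{99}\small
\bibitem[Ahdritz et al.(2024)]{ahdritz} Ahdritz, G., Gollakota, A., Gopalan, P., Peale, C. and Wieder, U. (2024). Provable uncertainty decomposition via higher-order calibration. arXiv:2412.18808.
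\bibitem[arXiv:2612.45279(2027)]{overlap} arXiv:2612.45279 (2027). Extrapolation beyond overlap: Minimax risk and model sensitivity. Preprint.
\bibitem[Auder et al.(2018)]{auder} Auder, B., Gassiat, E. and Loum, M. A. (2018). Least squares moment identification of binary regression mixtures models. arXiv:1811.01714.
\bibitem[Biernacki et al.(2000)]{bcg} Biernacki, C., Celeux, G. and Govaert, G. (2000). Assessing a mixture model for clustering with the integrated completed likelihood. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 22, 719--725.
\bibitem[Davezies et al.(2021)]{ddl} Davezies, L., D'Haultf{\oe}uille, X. and Laage, L. (2021). Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879.
\bibitem[Donoho and Liu(1991)]{dl} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II and III. \emph{Ann. Statist.}, 19, 633--701.
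\bibitem[Escanciano(2020)]{escanciano} Escanciano, J. C. (2020). Irregular identification of structural models with nonparametric unobserved heterogeneity. arXiv:2005.08611.
\bibitem[Follmann and Lambert(1991)]{fl} Follmann, D. A. and Lambert, D. (1991). Identifiability of finite mixtures of logistic regression models. \emph{J. Statist. Plann. Inference}, 27, 375--381.
\bibitem[Fox et al.(2012)]{fox} Fox, J. T., Kim, K., Ryan, S. P. and Bajari, P. (2012). The random coefficients logit model is identified. \emph{J. Econometrics}, 166, 204--212.
\bibitem[Hayashida and Sugasawa(2026)]{hs} Hayashida, Y. and Sugasawa, S. (2026). Information gap and feasibility-aware inference in binomial logistic mixtures. arXiv:2606.15665.
\bibitem[Li et al.(2026)]{lzb} Li, M., Zhang, P. and Bing, X. (2026). Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445.
\bibitem[Lindsay(1983)]{lindsay} Lindsay, B. G. (1983). The geometry of mixture likelihoods: A general theory. \emph{Ann. Statist.}, 11, 86--94.
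\bibitem[Powell et al.(1989)]{pss} Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. \emph{Econometrica}, 57, 1403--1430.
\bibitem[Ransford(1995)]{ransford} Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\bibitem[Rubin et al.(2022)]{rtw} Rubin, D., Townsend, A. and Wilber, H. (2022). Bounding Zolotarev numbers using Faber rational functions. \emph{Constr. Approx.}, 56, 207--232.
\bibitem[Teicher(1963)]{teicher} Teicher, H. (1963). Identifiability of finite mixtures. \emph{Ann. Math. Statist.}, 34, 1265--1269.
\bibitem[Trefethen(2020)]{trefethen} Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT}, 60, 901--915.
\bibitem[Tsybakov(2009)]{tsybakov} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Wang and Louis(2003)]{wl} Wang, Z. and Louis, T. A. (2003). Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. \emph{Biometrika}, 90, 765--775.
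\bibitem[Wu and Yang(2016)]{wy} Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 62, 3702--3720.
\bibitem[Zhang(2009)]{zhang} Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. \emph{Statist. Sinica}, 19, 1297--1318.
\end{thebibliography}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{proposition}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theproposition}{S\arabic{proposition}}
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section*{Notation and elementary facts}

The positive constants $c,C$ may change from line to line. They may depend on $m,M,\bl,\bu$ and the distribution of $X$, and on $b,I,\eps$ when these are fixed. They never depend on $n$ or otherwise on the mixing distribution. We take $n$ large, and allow it to be real in deterministic statements. The density $f$ is taken upper semicontinuous. Being log-concave, it is bounded, has bounded variation, and decays at least exponentially. We write $\delta_a$ for a point mass, and $\sigma^\pm$ and $\|\sigma\|$ for the positive and negative parts and the total variation of a signed measure. The Hellinger distance $H=H(G,G')$ is defined by
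\[
H^2=\E\sum_y\big\{P_G(y|X)^{1/2}-P_{G'}(y|X)^{1/2}\big\}^2 .
\]
Le Cam's two-point bound \citep[Chapter 2]{tsybakov} gives
\begin{equation}\label{eq:lecam}
G,G'\in\cG,\quad H^2\le C/n\quad\Longrightarrow\quad\fM_n(\cG)\ge c\,|R_m^*(G)-R_m^*(G')| .
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] For bounded $g(X,Y)$,
\begin{align*}
|\E_Gg-\E_{G'}g|&\le H\{(\E_Gg^2)^{1/2}+(\E_{G'}g^2)^{1/2}\},\\
|(\E_Gg^2)^{1/2}-(\E_{G'}g^2)^{1/2}|&\le H\|g\|_\infty .
\end{align*}
The same bounds hold given $V$, with the conditional Hellinger distance.
\item[(b)] $|B(G)-B(G')|\le CH$.
\item[(c)] If $G'$ is obtained from $G\in\cG_1$ by changing the slope from $b$ to $b'$, then $H+|\Lambda(G)-\Lambda(G')|\le C|b-b'|$.
\item[(d)] The functions $1,\psi,\psi',\dots,\psi^{(m-1)}$ have the same span as $f_B(y;m,\psi(\cdot))$, $0\le y\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
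Part (a) follows from the Cauchy--Schwarz and triangle inequalities. Part (b) holds because $x^2$ and $x^2\log x^2$ are Lipschitz on $[0,1]$. For (c), the binomial Fisher information in the logit is at most $m/4$, the squared Hellinger distance is jointly convex, $h\circ\psi$ is Lipschitz, and $\E V^2<\infty$. For (d), the relation $\psi'=\psi(1-\psi)$ shows that $\psi^{(j)}$ is a polynomial in $\psi$ of exact degree $j+1$.
\end{proof}

\section{Proofs for Section~\ref{sec:model}}

\subsection{Proof of Proposition~\ref{prop:identity}}

\begin{proof}
With $p=\psi(t)$,
\[
\int_0^\infty\frac{\psi(t+r)-\psi(t)}{e^r-1}\,dr=\int_0^\infty\frac{p(1-p)}{1-p+pe^r}\,dr=-p\log p .
\]
Adding the same identity at $-t$ gives
\[
h(\psi(t))=\int_0^\infty\frac{\psi(t+r)-\psi(t-r)}{e^r-1}\,dr .
\]
Since $k(s)=\int_{|s|}^\infty(e^r-1)^{-1}dr$, Tonelli's theorem gives \eqref{eq:identity}. Both sides vanish at $t=\pm\infty$. Finally, $\mu$ and $\nu$ are the $G$-averages of $\psi$ and $\psi'$ at the linear predictor. Hence $\partial_v\mu=b\nu$, and averaging \eqref{eq:identity} in \eqref{eq:split} gives \eqref{eq:labelfree}.
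\end{proof}

We also need a higher-order version, which is a Sommerfeld-type expansion with exact remainder. Let $k_j(s)=\sgn(s)^{j-1}\sum_{l\ge1}l^{-j}e^{-l|s|}$. Then $k_1=k$, and $k_{j+1}'=-k_j$ away from zero. Repeated integration by parts in \eqref{eq:identity} gives, for $m\ge2$,
\begin{equation}\label{eq:higher}
h(\psi(t))=\sum_{j=1}^{m-2}\{k_{j+1}(0+)-k_{j+1}(0-)\}\psi^{(j)}(t)+\int k_{m-1}(s)\psi^{(m-1)}(t+s)\,ds .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:id}}\label{sec:idproof}

\begin{proof}
\emph{Part 1.} Let $G,G'\in\cG_S$, and let $b_1,\dots,b_J$ be the distinct slopes occurring in either, so that $J\le2S\le m$. Put $A=a+\gamma^\top W$. The pair $(A,b)$ is independent of $V$. Define
\begin{gather*}
\sigma_i(\cdot)=\Pr_G(A\in\cdot,\,b=b_i)-\Pr_{G'}(A\in\cdot,\,b=b_i),\\
u_i(v)=\int\psi^{(m-1)}(t+b_iv)\,\sigma_i(dt),\qquad
\Delta_j(v)=\sum_i\int\psi^{(j)}(t+b_iv)\,\sigma_i(dt).
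\end{gather*}
By Lemma~\ref{lem:basic}(a),(d) and by differentiation, for $0\le j<m$,
\begin{equation}\label{eq:obs}
\int\Delta_j^2f\le CH^2,\qquad \Sigma_j:=\sum_ib_i^ju_i=\Delta_{m-1-j}^{(j)} .
\end{equation}
Equations \eqref{eq:split} and \eqref{eq:higher}, with Lemma~\ref{lem:basic}(b), give
\begin{equation}\label{eq:reduce}
|R_m^*(G)-R_m^*(G')|\le CH+m\Big|\sum_i\int|b_i|\,k_{m-1}(b_is)\,\E u_i(V+s)\,ds\Big| .
\end{equation}
If $H=0$, each real-analytic function $\Delta_j$ vanishes on an interval, hence everywhere. The Vandermonde system in \eqref{eq:obs} then forces $u_i\equiv0$ for all $i$, and \eqref{eq:reduce} proves the claim.

\emph{Part 2.} For $0<\phi<1$, the bridge distribution $Q_\phi$ of \citet{wl} has density $\sin(\pi\phi)/[2\pi\{\cosh(\phi a)+\cos(\pi\phi)\}]$ and satisfies $\int\psi(a+t)Q_\phi(da)=\psi(\phi t)$ for all $t$. Let $G_\phi$ have $a\sim Q_\phi$, $b=\bl/\phi$ and $\gamma=0$. Differentiation gives
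\begin{equation}\label{eq:bridge}
\int\psi^{(j)}(a+bv)\,Q_\phi(da)=\phi^j\psi^{(j)}(\bl v).
\end{equation}
By \eqref{eq:identity},
\[
\Lambda(G_\phi)=\Xi(\phi):=\int k(s/\phi)\rho(s)\,ds,\qquad\rho(s)=\E\psi'(\bl V+s).
\]
The function $\Xi$ is real-analytic on $(0,\infty)$, because $|\log(1-e^{-\zeta|s|})|\le k(s\Re\zeta)$ for $\Re\zeta>0$. As $\phi\to\infty$, monotone convergence gives $\Xi(\phi)\to\infty$, whereas dominated convergence gives $\Xi(\phi)/\phi=\int k(s)\rho(\phi s)ds\to0$. Thus $\Xi$ is not a polynomial on any interval.

Choose $\phi_0<\dots<\phi_m$ in an interval where $\Xi^{(m)}\ne0$, with the slopes $\bl/\phi_i$ in the prescribed range. The divided-difference weights $w_i=\prod_{l\ne i}(\phi_i-\phi_l)^{-1}$ satisfy $\sum_iw_i\phi_i^j=0$ for $j<m$ and $\sum_iw_i\Xi(\phi_i)\ne0$. Their signs alternate, so at most $\lceil(m+1)/2\rceil\le S$ have each sign. Mix the $G_{\phi_i}$ with the normalized positive weights to obtain $G$, and with the normalized negative weights to obtain $G'$. Both belong to $\cG_S$. By \eqref{eq:bridge} and Lemma~\ref{lem:basic}(d), $P_G=P_{G'}$, while $\Lambda(G)\ne\Lambda(G')$.
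\end{proof}

\section{Proofs for Section~\ref{sec:rates}}

\subsection{The edge of the design}

For a fixed slope $b$ we often use the \emph{logit scale} $t=bv$. On this scale we replace $f$ by $f(\cdot/b)$, which is a constant multiple of the density of $bV$. Fix $t_0$ and $c_0\in(0,1]$ with $f(t_0\pm2c_0)>0$. Since $f$ is bounded and log-concave,
\begin{equation}\label{eq:mono}
f(t)\ge\min\{f(t_0),f(t')\}\ge cf(t')\qquad\text{for $t$ between $t_0$ and $t'$.}
\end{equation}
We treat the right tail. The left tail follows by changing the sign of the linear predictor and replacing $Y$ by $m-Y$. Put
\[
r_n^+=\inf_{nf(t)>1}\frac{e^{-t}}{\log^2\{nf(t)\}},\qquad\lambda=\lim_{t\to\infty}\frac{-\log f(t)}t\in(0,\infty].
\]

\begin{lemma}\label{lem:design}
\begin{enumerate}
\item[(a)] If $\lambda\le2$, then $r_n^+\le Cn^{-1/2}$, and $k*f\le C\sqrt f$ on $[t_0,\infty)$.
\item[(b)] If $\lambda>2$, then $(k*f)(t)\le Ce^{-t}$. Moreover, there is $\tau\ge t_0+c_0$ such that $L=\log\{nf(\tau)\}\ge4$, $r_n^+=e^{-\tau}/L^2$, and
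\begin{equation}\label{eq:tangent}
nf(t)\le\exp\{L(\tau+2-t)/2\}\qquad(t\in\R).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The function $k(s)e^{|s|}$ is the sum of a bounded function and an integrable one. Its convolution with any bounded integrable function is therefore bounded.

(a) By concavity, the slope of $\log f$ is everywhere at least $-2$ on its support. Hence $nf(t)\ge e$ at $t=\frac12\log n-C$, which bounds $r_n^+$. Together with \eqref{eq:mono}, the slope bound gives $f(t-s)\le Ce^{2|s|}f(t)$ for $t\ge t_0$. Thus
\[
(k*f)(t)\le C\sqrt{f(t)}\int k(s)e^{|s|}\sqrt{f(t-s)}\,ds\le C\sqrt{f(t)} .
\]

(b) The function $e^tf(t)$ is bounded and integrable, which gives the first claim. Let $\ell=\log(nf)$, and let $\tau$ maximize $e^{t/2}\ell(t)$. A maximizer exists because this function is upper semicontinuous and positive only on a bounded set. Then $r_n^+=e^{-\tau}/L^2$. Comparison with $t=t_0+2c_0$ shows that $\tau\ge t_0+c_0$ for large $n$. For $0<x<1$, concavity and maximality give
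\[
(1-x)L+x\ell(t)\le\ell\big(\tau+x(t-\tau)\big)\le Le^{x(\tau-t)/2}.
\]
Subtracting $L$, dividing by $x$ and letting $x\downarrow0$ proves \eqref{eq:tangent}.

Suppose that $L<4$ along a sequence $n\to\infty$. Then $f(\tau)\to0$, while \eqref{eq:tangent} at $t_0$ gives $f(\tau)\ge f(t_0)e^{-2(\tau-t_0)}$. This forces $\tau\to\infty$ and contradicts $\lambda>2$.
\end{proof}

Two consequences will be used. For fixed $0<b\le b'$ and small fixed $\eps>0$,
\begin{equation}\label{eq:regular}
r_n(b')\le Cr_n(b),\qquad r_{n^{1-\eps}}(b)\le Cr_n(b)^{1-\eps}.
\end{equation}
For the first, the points used above to bound $r_n^+$ lie to the right of $t_0$, where $e^{-b'v}\le Ce^{-bv}$. The second is immediate in case (a). In case (b), evaluate the infimum at $t=(1-\eps)\tau+\eps t_0$, where $\log\{n^{1-\eps}f(t)\}\ge(1-\eps)L+\eps\log f(t_0)\ge L/2$.

\subsection{Continuation beyond the design}

Call a function $u$ \emph{admissible} if it is holomorphic on $|\Im t|<\pi$ and satisfies $|u(t)|\le\cos^{-2}(\Im t/2)$ there. Since
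\[
|\psi'(x+iy)|^{-1}=4\sinh^2(x/2)+4\cos^2(y/2),
\]
the function $\int\psi'(a+t)\sigma(da)$ is admissible whenever $\|\sigma\|\le4$.

\begin{lemma}\label{lem:prop}
If $u$ is admissible, $L>0$ and $\int_{-c_0}^0|u|\le Ce^{-L/2}$, then
\[
|u(t)|\le C\exp(-cLe^{-t/2})\quad(t\ge0),\qquad\int_0^\infty e^{-t}|u(t)|\,dt\le C/L^2 .
\]
\end{lemma}

\begin{proof}
The map $\xi=e^{-t/2}$ sends the strip onto $\Re\xi>0$, and $\cos(\Im t/2)=\Re\xi/|\xi|$. Hence $\Phi(\xi)=\xi^{-2}u(-2\log\xi)$ satisfies $|\Phi(\xi)|\le(\Re\xi)^{-2}$. Fix $t\ge0$ and put $x=e^{-t/2}/2\le1/2$. The function $D(\zeta)=x^2\Phi(x+\zeta)$ is bounded by one on $\Re\zeta>0$, and $D(x)=u(t)/4$. We may assume that $D(x)\ne0$.

The integral of $|D|$ over $[1-x,e^{c_0/2}-x]\subset[1/2,2]$ is at most $Ce^{-L/2}$. Jensen's inequality and $-\log|D|\ge0$ give
\begin{equation}\label{eq:jensen}
\int_{1/2}^2-\log|D(s)|\,ds\ge cL-C .
\end{equation}
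By Blaschke factorization, $-\log|D|=q+\sum_jg(\cdot,w_j)$. Here $q$ is nonnegative and harmonic, the $w_j$ are the zeros of $D$, and for $s>0$,
\[
g(s,w)=\frac12\log\Big(1+\frac{4s\Re w}{|s-w|^2}\Big)=-\frac12\log\Big(1-\frac{4s\Re w}{|s+w|^2}\Big).
\]
Harnack's inequality gives $q(s)\le(s/x)q(x)$ for $s\ge x$. Also,
\[
g(x,w)\ge\frac{2x\Re w}{|1+w|^2},\qquad\int_{1/2}^2g(s,w)\,ds\le\frac{C\Re w}{|1+w|^2}.
\]
The first bound follows from the second expression for $g$. The second follows from $\log(1+y)\le y$ when $w$ is at distance at least $1/4$ from $[1/2,2]$. For the remaining $w$, its left side is bounded and $\Re w/|1+w|^2$ is bounded below.

Summing these bounds and using \eqref{eq:jensen} gives $-\log|D(x)|\ge cxL-C$, which is the first claim. The second follows by substituting $y=e^{-t/2}$, since $\int_0^1 2ye^{-cLy}dy\le2/(cL)^2$.
\end{proof}

\begin{proposition}[Continuation inequality]\label{prop:key}
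Fix $b\ne0$. On the original scale, if $u(\cdot/b)$ is admissible, then
\[
\int k(bs)\,\E|u(V+s)|\,ds\le Cr_n(b)\Big\{1+\sqrt n\int|u|\sqrt f\Big\}.
\]
\end{proposition}

\begin{proof}
Pass to the logit scale, where the left side is a constant multiple of $\int(k*f)|u|$. Dividing $u$ by a number at least one preserves admissibility, so we may assume $\int|u|\sqrt{nf}\le1$. By symmetry it suffices to bound the integral over $[t_0,\infty)$.

If $\lambda\le2$, Lemma~\ref{lem:design}(a) gives the bound $Cn^{-1/2}$. If $\lambda>2$, we have $k*f\le Ce^{-t}$. The function $e^{-t}\{nf(t)\}^{-1/2}$ is log-convex, so
\[
\int_{t_0}^\tau e^{-t}|u|\le\max\{Cn^{-1/2},e^{-\tau-L/2}\}\le C(n^{-1/2}+r_n^+).
\]
By \eqref{eq:mono}, $\int_{\tau-c_0}^\tau|u|\le Ce^{-L/2}$. Lemma~\ref{lem:prop}, applied to $u(\tau+\cdot)$, gives $\int_\tau^\infty e^{-t}|u|\le Ce^{-\tau}/L^2=Cr_n^+$.
\end{proof}

\subsection{Stability of recoverability}

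\begin{proposition}\label{prop:stable}
Let $m\ge2$ and $\eps>0$, and write $\Delta R=|R_m^*(G)-R_m^*(G')|$.
\begin{enumerate}
\item[(a)] If $G\in\cC_b$ and $G'\in\cG_1$, then $\Delta R\le Cr_n(b)(1+\sqrt nH)$.
\item[(b)] If $m\ge2S$, $G,G'\in\cG_S$ and $H\le n^{-1/2}$, then $\Delta R\le Cr_n(\bl)^{1-\eps}$.
\item[(c)] If $G\in\cC_{b,I}$, $G'\in\cC_{b',I}$ with $\bl\le|b'|\le\bu$, and $0<H\le1$, then $\Delta R\le CH^{\omega_*-\eps}$, with $C$ independent of $b'$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We first control the slope by an average-derivative identity, as in \citet{pss}. Fix a smooth, nonnegative, nonzero function $\chi$ with compact support in the interior of the support of $f$. Define the bounded statistics
\[
g_1=-\frac{\chi'(V)Y}{mf(V)},\qquad g_2=\frac{\chi(V)U}{f(V)} .
\]
Integration by parts and $\partial_v\mu=b\nu$ give the first of the relations
\begin{equation}\label{eq:slope}
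\E_Gg_1=b\,\E_Gg_2\quad(G\text{ with slope }b),\qquad\E_Gg_2\ge c\quad(G\in\cC_b).
\end{equation}
The second holds because $|a+\gamma^\top W|\le C$ with probability at least $1/4$. If $b'$ is the slope of $G'$, then $(b-b')\E_Gg_2=(\E_G-\E_{G'})(g_1-b'g_2)$, so $|b-b'|\le CH$. By Lemma~\ref{lem:basic}(b),(c), we may therefore assume $b'=b$.

Let $\nu_G(v)=\E_G[U|V=v]$ and $u=\nu_G-\nu_{G'}$. Then $u(\cdot/b)$ is admissible, and $\nu_G$ and $\nu_{G'}$ have integrals at most $1/|b|$. Lemma~\ref{lem:basic}(a), applied to $\sqrt U$ given $V$, shows that $\int(\sqrt{\nu_G}-\sqrt{\nu_{G'}})^2f\le H^2$. By Cauchy--Schwarz, $\int|u|\sqrt f\le CH$. Now use \eqref{eq:labelfree} and Proposition~\ref{prop:key}.

(b) Use the notation of Section~\ref{sec:idproof}. It suffices to obtain the exponent $1-O(\eps)$ for small $\eps<\bl/4$.

\emph{Step 1: the functions $\Sigma_j$ are small on the design.} Each derivative of each $\Delta_l$ is bounded uniformly in $G,G'$. The Gagliardo--Nirenberg inequality, with a sufficiently high derivative, gives $\sup_K|\Delta_l^{(j)}|\le C\|\Delta_l\|_{L^2(K)}^{1-\eps}$ for $j<m$ and all intervals $K$ of a fixed small length. By \eqref{eq:mono}, every $v$ with $f(v)>0$ belongs to such an interval on which $f\ge cf(v)$. Hence \eqref{eq:obs} gives $|\Sigma_j(v)|\le C\{H^2/f(v)\}^{(1-\eps)/2}$. Since $f^{\eps/2}$ is integrable,
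\begin{equation}\label{eq:sigma}
\int|\Sigma_j|\sqrt f\le Cn^{-(1-\eps)/2}.
\end{equation}

\emph{Step 2: grouping nearby slopes.} Order the slopes and cut at every gap larger than $\eps$. The slopes in a resulting group $\Gamma$ have one sign. Put $\beta_-=\min_{i\in\Gamma}|b_i|-\eps$, and let $\beta_+$ be the smallest multiple of $\eps$ that is at least $\max_{i\in\Gamma}|b_i|+\eps$. Then $\beta_+-\beta_-\le(m+2)\eps$, and $\beta_+$ belongs to a fixed finite set.

Consider the interpolating polynomial of a smooth function at no more than $m$ points of $[-\bu,\bu]$. By Newton's formula, its coefficients are at most $C$ times the largest derivative of order $0,\dots,m-1$ on the convex hull of the points. The constant does not depend on their spacing. We use this fact twice.

First, interpolate $b^j\chi_\Gamma(b)$ at all the slopes. Here $\chi_\Gamma$ is a smooth cutoff that equals one on the hull of $\Gamma$, vanishes at distance at least $\eps$ from it, and has derivatives of order below $m$ bounded by $C$. It follows that $\Sigma_{j,\Gamma}=\sum_{i\in\Gamma}b_i^ju_i$ is a linear combination of $\Sigma_0,\dots,\Sigma_{m-1}$ with bounded coefficients. So it satisfies \eqref{eq:sigma}.

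Second, interpolate $b\mapsto|b|k_{m-1}(bs)$ at the slopes in $\Gamma$. Termwise differentiation bounds the required derivatives by $Ck(\beta_-s)$. Thus, for all $s\ne0$ and all $v$,
\begin{equation}\label{eq:group}
\Big|\sum_{i\in\Gamma}|b_i|k_{m-1}(b_is)u_i(v)\Big|\le Ck(\beta_-s)\sum_{j<m}|\Sigma_{j,\Gamma}(v)| .
\end{equation}

\emph{Step 3: continuation.} Since $|b_i|/\beta_+\le1-c$ on $\Gamma$, the function $\Sigma_{j,\Gamma}(\cdot/\beta_+)$ is holomorphic and bounded by $C$ on $|\Im t|<\pi$. A constant multiple of it is therefore admissible. Apply Proposition~\ref{prop:key} with slope $\beta_+$ and sample size $n^{1-\eps}$. By \eqref{eq:sigma} and \eqref{eq:regular},
\[
\int k(\beta_+s)\,\E|\Sigma_{j,\Gamma}(V+s)|\,ds\le Cr,\qquad r=r_n(\bl)^{1-\eps}.
\]
To replace $\beta_+$ by $\beta_-$, split the integral at $|s|=\beta_+^{-1}\log(1/r)$. On the inner part use $k(\beta_-s)\le Ce^{(\beta_+-\beta_-)|s|}k(\beta_+s)$. On the outer part use $|\Sigma_{j,\Gamma}|\le C$. Both parts are at most $Cr^{\beta_-/\beta_+}$, and $\beta_-/\beta_+\ge1-(m+2)\eps/\bl$. Summing \eqref{eq:group} over the groups in \eqref{eq:reduce} proves (b).

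(c) As in (a), we may assume $b'=b$, at the cost of multiplying $H$ by a constant. In the variable $z=e^{-bv}$,
\[
u(z)=\nu_G-\nu_{G'}=\int\frac{e^az}{(e^a+z)^2}\,(G-G')(da).
\]
This function is holomorphic on the sphere minus $F$, and bounded on compact subsets uniformly in $G,G'$. Let $E'\subset(0,\infty)$ be a compact interval in the interior of $E$, and define $\omega'$ as $\omega$ with $E'$ in place of $E$. The interpolation inequality of Step 1 gives $\sup_{E'}|u|\le CH^{1-\eps}$. The maximum principle for $\log|u|$ on $\{\eps<\omega'<1\}$ then gives $|u|\le CH^{\omega'-\eps}$ wherever $\omega'\ge\eps$.

As $E'$ increases to $E$, we have $\sup_E(1-\omega')\to0$, by Beurling's square-root estimate for harmonic measure near a slit \citep[Section 4.5]{ransford}. So $\omega'\to\omega$ uniformly. Choose $E'$ with $\omega'\ge\omega_*-\eps$ on $[0,\infty]$. Then $|u|\le CH^{\omega_*-2\eps}$ there. Since $k$ is integrable and $\eps$ is arbitrary, \eqref{eq:labelfree} proves (c).
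\end{proof}

\subsection{Likelihood bounds}

\begin{lemma}\label{lem:mle}
Let $\epsilon_n=C(\log n)^{d+3/2}/\sqrt n$ with $C$ large. For every $G\in\cG_S$, with probability at least $1-C/n$,
\[
H(\widehat G,G)\le\epsilon_n,\qquad0\le\ell_n(\widehat G)-\ell_n(G)\le n\epsilon_n^2,\qquad|\widehat R_n-R_m^*(\widehat G)|\le\epsilon_n .
\]
The same holds when the true and fitted intercepts are restricted to $I$.
\end{lemma}

\begin{proof}
Choose $\cX_n=\{\|x\|_\infty\le C\log n\}$ with $\Pr(X\notin\cX_n)\le n^{-2}$, and discard the event that some $X_i$ lies outside it. Put $Q_G(y|x)=\int f_B\log f_B\,dG$, where $f_B=f_B(y;m,p_z(x))$. The functions $\psi$, $1-\psi$, $\psi\log\psi$ and $(1-\psi)\log(1-\psi)$ are holomorphic and bounded on $|\Im t|\le\pi/2$. Hence $P_G$ and $Q_G$ extend holomorphically in $x$ to a fixed tube around $\R^d$, with a bound independent of $G$.

Cover $\cX_n$ by $C(\log n)^d$ small cubes of fixed size. On each, truncate the Taylor series at degree $C\log n$ and round its $C(\log n)^d$ coefficients to $C\log n$ binary digits. This gives nets for the pairs $(P_G,Q_G)$, in the supremum norm on $\cX_n$, with accuracy any fixed negative power of $n$ and log-cardinality at most $K_n=C(\log n)^{2d+1}$. Every subclass has such a net consisting of its own members.

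For a fixed $G'$,
\[
\E_G\{(P_{G'}+n^{-2})/P_G\}^{1/2}\le1-H^2(G,G')/2+(m+1)/n .
\]
Markov's inequality and a union bound over an $n^{-2}$-net show the following. Outside the discarded event, the probability that some $G'$ has $H(G,G')\ge\epsilon$ and $\ell_n(G')-\ell_n(G)\ge x$ is at most $\exp(K_n+m+1-n\epsilon^2/2-x/2)$. Taking $x=0$ gives $H(\widehat G,G)\le C\sqrt{K_n/n}$. Taking $\epsilon=0$ gives the second claim.

For the third claim, mixing $\widehat G$ with an allowed point $z$ whose slope occurs in $\widehat G$ does not leave the class. Optimality therefore gives
\[
\frac1n\sum_i\frac{f_B(Y_i;m,p_z(X_i))}{P_{\widehat G}(Y_i|X_i)}\le1 .
\]
The $\widehat G$-average of the left side is one, so equality holds at every atom. This means that $n^{-1}\sum_i\widehat r_{ij}=\widehat\pi_j$. Hence
\[
\widehat R_n=\frac1n\sum_i\kappa_{\widehat G}(X_i,Y_i),\qquad\kappa_G=Q_G/P_G-\log P_G,\qquad R_m^*(G)=\E_G\kappa_G .
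\]
Choosing $z$ with $|a|\le M$ and $\gamma=0$ also gives $P_{\widehat G}(Y_i|X_i)\ge n^{-C_1}$ for all $i$ and a constant $C_1\ge1$.

Define $\tilde\kappa_G$ by replacing $P_G$ with $\max(P_G,n^{-C_1})$. Then $\tilde\kappa_{\widehat G}=\kappa_{\widehat G}$ at the observations. Jensen's inequality gives $P_G\log P_G\le Q_G\le0$. Therefore $|\tilde\kappa_G|\le C_1\log n$ and $\E_G|\tilde\kappa_G-\kappa_G|\le C(\log n)/n$ for every $G$. Moreover, $\tilde\kappa_G$ is $Cn^{2C_1}$-Lipschitz in $(P_G,Q_G)$.

Hoeffding's inequality on a net shows that, with probability at least $1-C/n$, the sample mean of every $\tilde\kappa_{G'}$ is within $C\log n\sqrt{K_n/n}$ of its $G$-expectation. Changing the expectation from $G$ to $\widehat G$ costs at most $C(\log n)H(\widehat G,G)$. These bounds prove the third claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
\emph{Lower bound of order $n^{-1/2}$.} Take $\gamma=0$, and let $G_s$ have intercept distribution $(1-s)\delta_{a_1}+s\delta_{a_2}$ with $-M\le a_1<a_2\le M$. The function $R_m^*(G_s)$ is continuous, zero at $s=0$ and positive at $s=1/2$. It therefore takes different values at the ends of some compact subinterval of $(0,1)$, on which $H(G_s,G_{s'})\le C|s-s'|$. Divide this interval into $\lceil\sqrt n\rceil$ equal pieces. Applying \eqref{eq:lecam} to the piece with the largest increment gives the bound $cn^{-1/2}$.

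\emph{Lower bound of order $r_n^+$.} Work on the logit scale. By Lemma~\ref{lem:design}, only the case $\lambda>2$ remains. Put
\[
N=\lceil L\rceil,\qquad t_*=\tau+3+2\log N,\qquad x_0=\tfrac12,\qquad x_j=j^2\quad(1\le j\le N),
\]
and let $\alpha_j=\log x_j-t_*\le-\tau-3$. Since $\psi(t+\alpha_j)=x_j/(x_j+e^{t_*-t})$, partial fractions give
\[
\Pi(t):=\prod_{j=0}^N\psi(t+\alpha_j)=\sum_{j=0}^Nw_j\psi(t+\alpha_j),\qquad w_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j},\qquad\sum_jw_j=1 .
\]
The coefficients satisfy
\[
0<w_0=\prod_{i=1}^N\Big(1-\frac1{2i^2}\Big)^{-1}<3,\qquad
|w_j|=\frac1{2j^2-1}\,\frac{2(N!)^2}{(N-j)!(N+j)!}\le\frac2{j^2}\quad(j\ge1).
\]
Thus $\sigma=\sum_jw_j\delta_{\alpha_j}-\delta_{-\infty}$ has total mass zero and $\|\sigma\|<8$. The intercept distributions $\sigma^\pm/8+(1-\|\sigma\|/16)\delta_0$, with $\gamma=0$, define $G^\pm\in\cC_b$.

By Lemma~\ref{lem:basic}(d), $P_{G^+}(y|t)-P_{G^-}(y|t)$ is a fixed linear combination of $\Pi,\dots,\Pi^{(m-1)}$. For $j<m$, the bound $|\psi^{(j)}|\le C\psi$ gives
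\[
|\Pi^{(j)}(t)|\le C(N+1)^m\Pi(t)\le C(N+1)^me^{(N+1)(t-\tau-3)} .
\]
It follows that $\sum_y|P_{G^+}(y|t)-P_{G^-}(y|t)|\le C\min\{1,e^{L(t-\tau-2)}\}$. By \eqref{eq:tangent},
\[
H^2(G^+,G^-)\le\frac Cn\int e^{-Ls/2}\min(1,e^{Ls})\,ds\le\frac Cn .
\]

On the other hand, $\Pi$ is increasing, $\Pi(t_*)\le1/3$, and $\Pi(t_*+2)\ge1-e^{-2}\sum_jx_j^{-1}>1/2$. Since $k(s)\ge e^{-|s|}$ and $t_*\ge t_0$, we have $k*f\ge ce^{-t_*}$ on $[t_*,t_*+2]$. By \eqref{eq:identity},
\[
\Lambda(G^+)-\Lambda(G^-)=\frac1{8|b|}\int(k*f)\,\Pi'\ge ce^{-t_*}\ge cr_n^+ .
\]
Lemma~\ref{lem:basic}(b) and \eqref{eq:lecam} give $\fM_n(\cC_b)\ge cr_n^+-Cn^{-1/2}$. Combining this with the first bound and the same argument for the left tail gives $\fM_n(\cC_b)\ge cr_n(b)$.

\emph{Upper bound: a linear statistic for a given slope.} Return to the original scale and write $r_n=r_n(b)$. For a finite signed measure $\sigma$ on $\R$, put
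\[
u_\sigma(v)=\int\psi'(a+bv)\,\sigma(da),\qquad\Lambda(\sigma)=\int\E h(\psi(a+bV))\,\sigma(da).
\]
Identity \eqref{eq:identity}, Proposition~\ref{prop:key} and homogeneity give
\[
|\Lambda(\sigma)|\le Cr_n\Big\{\|\sigma\|+\sqrt n\int_{nf\ge1}|u_\sigma|\sqrt f\Big\}.
\]
The region $nf<1$ has been absorbed into the first term, since $\int|u_\sigma|\le\|\sigma\|/|b|$. Apply the Hahn--Banach theorem to the pairs $(\sigma,u_\sigma\sqrt f)$ in the product of the space of signed measures and $L^1(\{nf\ge1\})$. We obtain a function $w$, vanishing where $nf<1$, such that
\[
\|w\|_\infty\le C\sqrt n\,r_n,\qquad\Big|\Lambda(\sigma)-\int wu_\sigma\sqrt f\Big|\le Cr_n\|\sigma\|\quad\text{for all }\sigma .
\]
Let $g^*=w(V)U/\sqrt{f(V)}$. For any $G$ with slope $b$, take $\sigma$ to be the distribution of $a+\gamma^\top W$ restricted to $\R$. Since $U^2\le U$,
\[
|\E_Gg^*-\Lambda(G)|\le Cr_n,\qquad\E_G(g^*)^2\le\int w^2\nu_G\le Cnr_n^2,\qquad\|g^*\|_\infty\le Cnr_n .
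\]
Thus $\cE_b(g^*)\le Cr_n$, where
\[
\cE_b(g)=\sup_{G\in\cG_1\text{ with slope }b}\big\{|\E_Gg-\Lambda(G)|+(\E_Gg^2/n)^{1/2}\big\}+\|g\|_\infty/n .
\]

\emph{Upper bound: unknown slope.} Lemma~\ref{lem:basic}(a),(c) gives, for any two slopes and any bounded $g$,
\begin{equation}\label{eq:transfer}
\cE_{b'}(g)\le C(1+n|b-b'|^2)\{\cE_b(g)+n^{-1/2}\}.
\end{equation}
For each $b'$ in a finite $1/n$-net of the slope range, fix $g_{b'}$ that minimizes $\cE_{b'}$ to within $n^{-1/2}$. Let $\bar g_1,\bar g_2$ be the means of the statistics in \eqref{eq:slope} over the first half of the sample. Let $\widehat b$ minimize $|\bar g_1-b'\bar g_2|$ over the net. By \eqref{eq:slope}, for $G\in\cC_b$,
\[
|\widehat b-b|\le C\big(n^{-1}+|\bar g_1-\E_Gg_1|+|\bar g_2-\E_Gg_2|\big),
\]
so $\E_G\,n^2|\widehat b-b|^4\le C$. Two applications of \eqref{eq:transfer} give $\cE_b(g_{\widehat b})\le C(1+n|\widehat b-b|^2)^2r_n$. The mean $\widehat\Lambda$ of $g_{\widehat b}$ over the second half therefore satisfies $\E_G|\widehat\Lambda-\Lambda(G)|\le Cr_n$.

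Finally, put $\widehat B=n^{-1}\sum_i\log\binom m{Y_i}-n^{-1}\max_{G'\in\cG_1}\ell_n(G')$. By Lemma~\ref{lem:mle}, with probability at least $1-C/n$ it is within $\epsilon_n^2$ of the sample mean of $\log\binom mY-\log P_G(Y|X)$. This variable has mean $B(G)$, and its variance is bounded because $p\log^2p$ is bounded on $[0,1]$. Hence $\widehat B-m\widehat\Lambda$, truncated to $[0,\log(m+1)]$, has risk at most $Cr_n$. Its definition does not use $b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:exact}, because $\cC_{\bl}\subset\cG_S$. The upper bound is part 1 of Theorem~\ref{thm:plugin}, proved in Section~\ref{sec:last}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}

\begin{proof}
The upper bound is part 3 of Theorem~\ref{thm:plugin}. If $\omega_*=1$, the two-component lower bound $cn^{-1/2}$ above suffices. Otherwise $E\ne[0,\infty]$, and by reflection we may assume $0\notin E$. The construction adapts the idea behind the Faber rational functions of Ganelius; see \citet{rtw}.

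\emph{Construction.} Let $\Omega$ be the sphere minus $E\cup F$. There is a conformal map $\varphi$ from $\Omega$ onto an annulus $\{\varrho<|w|<1\}$ with $|\varphi|=\varrho^\omega$. Normalize it by $\varphi(0)>0$. It then commutes with conjugation. It is positive on the gap of the extended real line that contains zero, and negative on the other gap. The function
\[
s(z)=\big(\sqrt{z+e^{a_1}}+\sqrt{z+e^{a_2}}\big)^{-4}
\]
is holomorphic off $F$, positive on $[0,\infty)$, and at most $C(1+|z|)^{-2}$ in modulus. For odd $N$, put $\Psi=\varphi^Ns$. Cauchy's formula gives
\[
\Psi(z)=\int_{E\cup F}\frac{q(x)}{z-x}\,dx,\qquad q(x)=-\frac1\pi\Im\Psi(x+i0).
\]
Here $|q|\le C$ on $F$ and $|q(x)|\le C\varrho^N(1+x)^{-2}$ on $E$. Also $\int_{E\cup F}q=0$, because $\Psi(z)=O(|z|^{-2})$.

Let $\sigma_0$ be the image of $-q(x)dx$ on $F$ under $a=\log(-x)$. Its total mass is $O(\varrho^N)$. The measure $\sigma=\sigma_0-\sigma_0(I)\delta_{a_1}$ has mass zero and $\|\sigma\|\le C$. On every fixed compact subset of $\Omega$,
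\begin{equation}\label{eq:faber}
\mu_\sigma(z):=\int\frac{e^a}{e^a+z}\,\sigma(da)=-z\int\frac{\sigma(da)}{e^a+z}=z\Psi(z)+O(\varrho^N).
\end{equation}
For a small constant $c_1>0$, let $G^\pm\in\cC_{b,I}$ have intercept distributions $c_1\sigma^\pm+(1-c_1\|\sigma\|/2)\delta_{a_1}$.

\emph{Distance between the observed distributions.} Fix $\eps>0$ with $\omega_*+\eps<1-2\eps$, and put $\theta=\varrho^{N(1-2\eps)}$. By \eqref{eq:faber}, $|\mu_\sigma|\le C\theta$ on the curve $\{\omega=1-2\eps\}$. Since $\mu_\sigma$ is holomorphic off $F$, the same bound holds on $\{\omega\ge1-2\eps\}$, a neighborhood of $E$ in the sphere.

The difference of the response probabilities is
\[
D_y(z)=P_{G^+}(y|z)-P_{G^-}(y|z)=c_1\binom my\int\frac{e^{ay}z^{m-y}}{(e^a+z)^m}\,\sigma(da).
\]
By Lemma~\ref{lem:basic}(d), it is a fixed combination of $(z\partial_z)^j\mu_\sigma$, $j<m$. Cauchy's estimates give $|D_y|\le C\theta$ on $\{\omega\ge1-\eps\}$. Hence $|D_y(z)|\le C\theta z^{-y}$ on $E$. This is immediate if $E$ is bounded. Otherwise it follows from the Schwarz lemma, since $D_y$ vanishes to order at least $y$ at infinity. As $P_{G^\pm}(y|z)\ge cz^{-y}$ on $E$, we obtain $H(G^+,G^-)\le C\theta$.

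\emph{Difference in recoverability.} On the logit scale, $k*f$ is continuous, has bounded variation and vanishes at infinity. By \eqref{eq:identity} and integration by parts,
\[
\Lambda(G^+)-\Lambda(G^-)=\frac{c_1}{|b|}\int\mu_\sigma(e^{-t})\,\{-d(k*f)(t)\}.
\]
The region where $\omega(e^{-t})\ge1-2\eps$ contributes $O(\theta)$. On the remaining region, \eqref{eq:faber} applies uniformly. The function $k*f$ is strictly decreasing to the right of the support of $f$ and strictly increasing to its left. Because $N$ is odd, $z\Psi(z)$ has the sign of $-d(k*f)$ on both sides. Keeping only a fixed interval on which $\omega\le\omega_*+\eps$ gives
\[
\Lambda(G^+)-\Lambda(G^-)\ge c\varrho^{N(\omega_*+\eps)}-C\theta .
\]
Let $N$ be the smallest odd integer with $\theta\le n^{-1/2}$. Lemma~\ref{lem:basic}(b) and \eqref{eq:lecam} give $\fM_n(\cC_{b,I})\ge cn^{-(\omega_*+\eps)/(2-4\eps)}$. Since $\eps$ is arbitrarily small, the result follows.
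\end{proof}

\section{Proofs for Section~\ref{sec:inference}}\label{sec:last}

\subsection{Proof of Theorem~\ref{thm:plugin}}

\begin{proof}
The representation of $\widehat R_n$ in the proof of Lemma~\ref{lem:mle} holds for every sample. It gives $0\le\widehat R_n\le-\ell_n(\widehat G)/n\le-\ell_n(G)/n$, and the last variable has a uniformly bounded second moment. By Cauchy--Schwarz, the exceptional event of Lemma~\ref{lem:mle} contributes $O(n^{-1/2})$ to the risk. Outside that event,
\[
|\widehat R_n-R_m^*(G)|\le\epsilon_n+|R_m^*(\widehat G)-R_m^*(G)|,\qquad H(\widehat G,G)\le\epsilon_n .
\]
For part 1, we have $\epsilon_n\le n^{-(1-\eps)/2}$ for large $n$. Proposition~\ref{prop:stable}(b) at sample size $n^{1-\eps}$, followed by \eqref{eq:regular}, bounds the error by $Cr_n(\bl)^{(1-\eps)^2}$. This suffices because $\eps$ is arbitrarily small. For part 2, we have $\epsilon_n\le C(n')^{-1/2}$, and we apply Proposition~\ref{prop:stable}(a) at sample size $n'$. Part 3 follows from Proposition~\ref{prop:stable}(c), the case $H=0$ being covered by Theorem~\ref{thm:id}.
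\end{proof}

\end{document}
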